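# The Price of Privacy in Incentivized Linear Bandits under Information Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentivized exploration under information gap, a system with $d_v$ features pays a myopic user who predicts rewards from $d_x\le d_v$ private features. Her choices can speed up the system's learning, but they also disclose her features. We ask how much disclosure is necessary. Suppose the interaction may leak at most $B$ nats about her feature map, beyond what the reward function reveals. We prove that on the unit ball the minimax sum of regret and compensation is
$$\tilde\Theta\left(\sqrt{d_xd_vT\cdot\frac{1+d_v/B}{1+B/d_x^2}}\right),\qquad d_x\le B\le d_xd_v .$$
Hence the known rate $d_v\sqrt T$ is optimal if the features are to stay private. The rate $d_x\sqrt T$ of a system without information gap is attainable, but only by leaking about as much as a description of the whole feature map. We also prove a matching compensation lower bound for small budgets.

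## 1. Introduction

A recommender system cannot pull arms itself. Its users do, and they prefer whatever looks best now, so the system must pay for exploration (Frazier et al., 2014; Wang & Huang, 2018). Wang et al. (2021) observed that users may also know more than the system. In their model the system sees features $v\in\mathbb R^{d_v}$, while the user runs ridge regression on $x=Pv\in\mathbb R^{d_x}$. The hidden matrix $P$ encodes attributes such as income or health. Their algorithm has regret and compensation $\tilde O(d_v\sqrt T)$, against $\tilde O(d_x\sqrt T)$ when $P$ is known.

That algorithm has a further property. It pays enough that, with high probability, the user always pulls the arm it has selected, so her behavior says nothing about $P$. A system that hopes to benefit from her better features must sometimes let her choose, and then she reveals something. *Can the system profit from the user's private information without learning it?*

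We show that it cannot, and we determine the exchange rate up to logarithmic factors. With a leakage budget of $B$ nats, the minimax cost on the unit ball is $\sqrt T$ times the following.

| Budget | Coefficient of $\sqrt T$ |
|---|---|
| $1\le B\le d_x$ | $d_v$ |
| $d_x\le B\le\min(d_x^2,d_v)$ | $d_v\sqrt{d_x/B}$ |
| $d_v\le B\le d_x^2$ | $\sqrt{d_xd_v}$ |
| $d_x^2\le B\le d_v$ | $d_x^{3/2}d_v/B$ |
| $\max(d_x^2,d_v)\le B\le d_xd_v$ | $d_x^{3/2}\sqrt{d_v/B}$ |
| $B\ge d_xd_v$ | $d_x$ |

The shape comes from two uses of the budget. The system can *hear the user's estimate*, which helps between $d_x$ and $d_v$ nats. It can also *aim exploration at her subspace*, which helps between $d_x^2$ and $d_xd_v$ nats. Our algorithm does both through posted payments alone.

The lower bound is an explicit attack. If a system beats the table, then the pulled arms and the reward function distinguish the user's subspace from $e^{\Omega(B)}$ decoys. The same argument addresses a question left open by Wang et al. (2021): when $d_v\ge 88d_x$, their $\tilde O(d_v\sqrt T)$ compensation is optimal among systems that, like theirs, dictate the arm and have regret $\tilde O(d_v\sqrt T)$.

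## 2. Problem Definition

**Notations and assumptions.** We write $k=d_x$ and $d=d_v$, with $2\le k\le d$ and $T\ge2$. We write $\mathbb B$ for the unit ball of $\mathbb R^d$, $\Pi_F$ for the orthogonal projection onto $F$, $\|u\|_H^2=u^\top Hu$, and $\bar u=u/\|u\|$. The symbols $c,c_0,c_1,\dots$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(dT)$.

Arms are identified with their system features. The arm set $\mathcal A\subseteq\mathbb B$ is fixed, compact and convex, with nonempty interior.

**Assumption 1 (Information gap; Wang et al., 2021).** The user sees $x=Pv$, where $P\in\mathbb R^{k\times d}$ has rank $k$ and $\|P\|\le1$. The mean reward of $v$ is $\langle v,\theta\rangle$, where $\theta=P^\top\theta_x$ and $\|\theta_x\|\le1$.

An *instance* is such a pair $(\theta,P)$. We denote the row space of $P$ by $U$, so $\theta\in U$. The system knows $\mathcal A,k,d,T$.

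**Interaction.** Pulling $v_t$ gives the public reward $r_t=\langle v_t,\theta\rangle+\eta_t$, with independent noise $\eta_t\sim\mathcal N(0,1)$. Let $V_t=\sum_{i<t}v_iv_i^\top$ and $S_t=\sum_{i<t}r_iv_i$. In the system's coordinates, the user's ridge estimate is
$$w_t=P^\top(I+PV_tP^\top)^{-1}PS_t\in U .$$
In round $t$ the system posts payments $p_t(v)\ge0$, nonzero on finitely many arms. The user pulls a maximizer $v_t$ of $\langle v,w_t\rangle+p_t(v)$, breaking ties by a fixed rule.

**Leakage.** The system's *view* $Y$ consists of its random draws, the pulled arms and the rewards. Let $\mathbb P_{\theta,P}$ be its law. Any bandit algorithm learns about $\theta$ from the rewards, so we count only what is revealed beyond $\theta$.

**Definition 1.** A system has *leakage at most $B$* on a class of instances if there is a Markov kernel $\theta\mapsto\mathbb Q_\theta$ with $\mathrm{KL}(\mathbb P_{\theta,P}\,\|\,\mathbb Q_\theta)\le B$ for every instance in the class.

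This implies $I(P;Y\mid\theta)\le B$ under every prior. The view includes the system's own draws, so privacy must hold against the system itself.

**Examples of leakage.** An unpaid user on $\mathbb B$ pulls $\bar w_t$ and thereby exposes an exact vector of $U$. At the other extreme, call a system *dictating* if it names a target arm in each round and, on every instance, all targets are pulled with probability at least $3/4$. Its view is then within total variation $1/4$ of a simulation in which the user always complies, and that simulation depends only on $\theta$. The algorithm of Wang et al. (2021) is dictating, by their Lemma 3.

**Objective.** Let $\Delta_y(v)=\max_{u\in\mathcal A}\langle u-v,y\rangle$. The system minimizes
$$R(T)=\mathbb E\sum_{t\le T}\Delta_\theta(v_t)\qquad\text{and}\qquad C(T)=\mathbb E\sum_{t\le T}p_t(v_t)$$
subject to the leakage budget. Our bounds are stated in terms of
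$$\Gamma(B)=kd\,\frac{1+d/B_*}{1+B_*/k^2},\qquad B_*=\min\{\max\{B,k\},kd\}.$$
This function is nonincreasing, with $\Gamma(k)=\Theta(d^2)$ and $\Gamma(kd)=\Theta(k^2)$.

## 3. Method

We first describe two kinds of offer and then build the algorithm from them. Proofs that are omitted or sketched are given in full in Appendix A. For a large absolute constant $c_0$, put
$$\delta=(dT)^{-c_0},\qquad \iota=\log\frac1\delta,\qquad D=2d+3\iota,\qquad \beta=1+\sqrt{k\log\frac{1+T}{\delta}} .$$

**Lemma 1 (from Theorem 2 of Abbasi-Yadkori et al., 2011).** For any $\delta\in(0,1)$ and the corresponding $\beta$, with probability at least $1-\delta$ we have $\|w_t-\theta\|^2+\|w_t-\theta\|_{V_t}^2\le\beta^2$ for all $t\le T+1$.

The system also has a bound that never fails. Let $K_t=1+(\sum_{i<t}r_i^2)^{1/2}$. Comparing the ridge objective with its value at zero gives $\|w_t\|\le K_t-1$.

### 3.1 Two offers that reveal little

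**Push$(v,p)$.** Let $\mathcal G_t$ be a maximal $1/(2TK_t)$-separated subset of $\mathcal A$, so that $|\mathcal G_t|\le(1+4TK_t)^d$. Offer $p+1/T$ on the target $v$, and $1/T$ on every other point of $\mathcal G_t$.

**Lemma 2.** The user always pulls an arm in $\mathcal G_t\cup\{v\}$. She pulls $v$ if $p>\Delta_{w_t}(v)$, and in particular if $p=3K_t$.

*Proof.* Moving from an unpaid arm to the nearest point of $\mathcal G_t$ loses at most $1/(2T)$ in estimated reward and gains at least $1/T$ in payment. If $p>\Delta_{w_t}(v)$, the utility of $v$ exceeds $\max_u\langle u,w_t\rangle+1/T$, which bounds the utility of every other arm. ∎

The small payments ensure that even a refusal reveals only a finite amount of information.

**Ask$(M)$.** The input is an invertible $d\times d$ matrix. Fix a ball $v_0+r_0\mathbb B\subseteq\mathcal A$, and set $L=\|M\|K_t+\sqrt D$ and $\sigma=r_0/(\|M\|L)$. Let $\nu$ be $\mathcal N(0,I)$ conditioned on $L\mathbb B$. Draw $z_1,z_2,\dots$ independently from $\nu$, and draw the arrival times $\tau_1<\tau_2<\cdots$ of a unit-rate Poisson process. Offer
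$$\max\{0,\;3K_t-\sigma\log(\tau_i/\tau_1)\}\quad\text{on the arm}\quad v_0+\sigma M^\top z_i .$$
Only finitely many of these payments are positive. If the user pulls the $i$-th arm, return $Z=z_i$.

**Lemma 3.** Conditionally on the past, the following hold.

1. The answer can be coupled with $\xi\sim\mathcal N(0,I)$ so that $Z=Mw_t+\xi$ whenever $\|\xi\|^2\le D$.
2. For every vector $w^\circ$ there is a distribution $q_t$ on arms, computed from $w^\circ$ and the system's view before the pull, with
$$\mathbb E[-\log q_t(v_t)]\le\|M(w_t-w^\circ)\|^2+3 .$$

*Proof Sketch.* The user's optimization carries out the Poisson functional representation of Li & El Gamal (2018). An observer who knows $w^\circ$ ranks the menu as a user with that estimate would. The matching lemma of Li & Anantharam (2021) bounds the rank of the actual choice. ∎

Taking $w^\circ=\theta$, we see that an answer is charged only for the user's *estimation error*, however much it says about $\theta$.

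### 3.2 Incentivized exploration under a leakage budget

Let $\mathcal A(y,\epsilon)=\{v\in\mathcal A:\Delta_y(v)\le\epsilon\}$. A *design of efficiency $\gamma$* for this set consists of a matrix $0\prec H\preceq4dI$ and a distribution $\pi$ on the set such that
$$vv^\top\preceq H\ \ \text{for all }v\in\mathcal A(y,\epsilon),\qquad \mathbb E_{v\sim\pi}\langle v,u\rangle^2\ge\gamma\|u\|_H^2\ \ \text{for all }u\in U. \tag{1}$$
By Kiefer & Wolfowitz (1960), every compact spanning set carries a distribution $\pi$ such that $H=d\,\mathbb E_\pi[vv^\top]$ satisfies the first condition. This gives efficiency $1/d$, even with $\mathbb R^d$ in place of $U$.

> **Algorithm 1: Incentivized elimination with limited leakage**
>
> **Inputs:** $b\in[k,kd]$ and a rule producing designs of efficiency $\gamma$.
>
> **Initialize:** $y_1=0$, $\epsilon_1=2\beta$, $N=2^{16}\iota\beta^2(1+d/b)/\gamma$.
>
> **For** $j=1,2,\dots$, until $T$ rounds have been played:
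> 1. Take a design $(H_j,\pi_j)$ for $\mathcal A(y_j,\epsilon_j)$.
> 2. For $n_j=\lceil N/\epsilon_j^2\rceil$ rounds, draw $v\sim\pi_j$ and run Push$(v,8\epsilon_j)$.
> 3. With $M_j=64\sqrt D\,\epsilon_j^{-1}H_j^{1/2}$, set $y_{j+1}=M_j^{-1}\,\mathrm{Ask}(M_j)$.
> 4. Set $\epsilon_{j+1}=\epsilon_j/2$.

### 3.3 Aiming exploration at the user's subspace

The second condition in (1) concerns only $U$, so a blurred picture of $U$ can raise the efficiency above $1/d$. Suppose that $\mathcal A=\mathbb B$, that $b\ge k^2$, and that $P$ is *well conditioned*, meaning that its singular values lie in $[1/2,1]$. While only very short arms have been pulled, $w_t$ is close to $P^\top PS_t$. The system can therefore request noisy images of random vectors under $P^\top P$.

> **Algorithm 2: Probing (run once, before Algorithm 1)**
>
> **Initialize:** $\Lambda=1+b/k^2$, $m=\lceil8k+16\iota\rceil$, $\zeta=\delta^2/(100m\sqrt D)$, $\zeta_i=\zeta^{m+1-i}$.
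>
> **For** $i=1,\dots,m$:
> 1. Draw $g_i\sim\mathcal N(0,I)$, run Push$(\zeta_i\bar g_i,3K_t)$, and observe the reward $r$.
> 2. In the next round $t$, set $M=\operatorname{sign}(r)\sqrt\Lambda\,\|g_i\|\,\|S_t\|^{-1}I$ and $Z_i=\mathrm{Ask}(M)$, using the ball $\zeta_i\mathbb B$.

Given $(y,\epsilon)$, put $h=\min\{1,\epsilon/\|y\|\}$. If $y=0$, take $h=1$ and any unit vector as $\bar y$. The *probed design* has $H=4(\bar y\bar y^\top+hI)$. Its distribution $\pi$ picks $\bar y$ with probability $1/2$. Otherwise it picks
$$(1-h)\bar y\pm\sqrt h\,\Pi_{\bar y^\perp}\bar Z_i$$
with a uniformly random index $i$ and sign.

**Lemma 4.** With probability at least $1-8m\delta$, every query of Algorithm 2 satisfies $\|Mw_t\|^2\le6\Lambda k\iota$, and for all $(y,\epsilon)$ the probed design has efficiency $\gamma=\Lambda/(2^{18}d\iota)$.

**Discussion.** Algorithm 1 costs about $\sqrt{NT}$. The factor $1+d/b$ in $N$ pays for the noise that hides the user's error. Probing spends about $\Lambda k^2$ nats to divide $N$ by $\Lambda$. These are the two factors of $\Gamma$. The construction is information-theoretic: its menus are exponentially large and its probing arms are exponentially short.

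## 4. Analysis

We give the upper bounds first and then show that they cannot be improved.

### 4.1 Regret and compensation upper bound

**Theorem 1.** For every arm set $\mathcal A$ as in Section 2 and every $B\ge1$, there is a system with leakage at most $B$ on all instances such that
$$R(T)+C(T)=\tilde O\left(\sqrt{kd\,(1+d/B_*)\,T}\right).$$

**Theorem 2.** For $\mathcal A=\mathbb B$ and every $B\ge1$, there is a system that, on well-conditioned instances, has leakage at most $B$ and
$$R(T)+C(T)=\tilde O\left(\sqrt{\Gamma(B)\,T}\right).$$

*Proof Sketch.* By induction, in phase $j$ both $y_j$ and $w_t$ give every gap correctly up to a factor $2$ and an additive $\epsilon_j$. Hence all pushes succeed, and each costs $O(\epsilon_j)$. A simulator that knows $\theta$ predicts compliance in Push rounds and uses Lemma 3 in Ask rounds. ∎

### 4.2 Regret and compensation lower bound

In this subsection $\mathcal A=\mathbb B$, and we use only instances in which $P$ has orthonormal rows. Let $R^*$ and $C^*$ be the suprema of $R(T)$ and $C(T)$ over these instances.

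Fix $B\in[k,kd]$ and define
$$\kappa=\min\{1,44B/d\},\qquad \mu=2560\,\frac Td\Big(1+\frac B{k^2}\Big),\qquad \rho^2=\frac k{\kappa\mu}.$$
Since $(1+d/B)/45\le1/\kappa\le1+d/B$, we have
$$\frac{\Gamma(B)}{45\cdot2560\,T}\le\rho^2\le\frac{\Gamma(B)}{2560\,T}. \tag{2}$$

**The test.** Let $V=V_{T+1}$, and let $\tilde v$ be the average of the arms pulled in rounds $t>T/2$. Write $\tilde v=\alpha\bar\theta+\tilde v_\perp$ with $\tilde v_\perp\perp\theta$. A *candidate* is a $k$-dimensional subspace $U'$ containing $\theta$. With $W'=U'\cap\theta^\perp$, the candidate is *flagged* unless both of the following hold:

* **(a)** $\|\Pi_{W'}\tilde v_\perp\|^2\le\kappa\|\tilde v_\perp\|^2$.
* **(b)** Some subspace $F\subseteq W'$ with $\dim F\ge k/2$ satisfies $\|u\|_V^2\le\mu\|u\|^2$ for all $u\in F$.

Condition (a) fails when the system's errors lean toward the candidate. Condition (b) fails when its exploration does.

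**Lemma 5.** For any fixed $\theta\ne0$ and any fixed sequence of arms, a uniformly random candidate is flagged with probability at most $e^{-4B}$. If $B=kd$, no candidate is flagged.

The *prior at scale $s$* draws $P$ uniformly among matrices with orthonormal rows, and independently draws $\theta_x\sim\mathcal N(0,s^2I/k)$. By rotation invariance, $U$ given $\theta$ is a uniformly random candidate. The interaction is defined even when $\|\theta\|>1$, but we use the system's guarantees only when $\|\theta\|\le1$.

**Lemma 6.** For every system, under the prior at any scale $s\ge\rho$,
$$\Pr\big(U\text{ is not flagged},\ \ \alpha\ge0.9,\ \ \|\theta\|\,\|\tilde v_\perp\|\le\rho/50\big)\le0.1 .$$

*Proof Sketch.* By (b), even someone who knows $P$ has squared error of order $k/\mu$ about $\theta$. By (a), this person could shrink the system's squared error by a factor $\kappa$ simply by projecting onto $U$. So the system's squared error is at least of order $k/(\kappa\mu)=\rho^2$. ∎

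**Theorem 3 (Low regret identifies the user).** Let $T\ge\Gamma(B)$.

1. If $B\in[k,kd]$ and $R^*\le c\sqrt{\Gamma(B)T}$, then under the prior at scale $\rho$, with probability at least $0.7$, we have $\|\theta\|\le1$ and $U$ is flagged.
2. For every $B\in[0,\infty]$, a system with leakage at most $B$ has $R^*\ge c\sqrt{\Gamma(B)T}$.

The proof uses only that the user's behavior depends on $\theta$ through the rewards. The theorem therefore remains true if payments are free and she cooperates fully.

**Theorem 4 (Compensation lower bound).** Let $B_*\le d/88$ and $T\ge\Gamma(B)$. A system with leakage at most $B$ and $R^*\le cT/\sqrt{\log T}$ satisfies
$$R^*\,C^*\ge\frac{c\,\Gamma(B)\,T}{\sqrt{\log T}} .$$
With $B=k$, the same holds for every dictating system, with no assumption on its leakage.

**Corollary 1.** Let $B\ge1$ and $T\ge\Gamma(B)$. On the unit ball with well-conditioned $P$, the minimax value of $R(T)+C(T)$ under leakage at most $B$ is $\tilde\Theta(\sqrt{\Gamma(B)T})$. For $B\le k^2$, this is also the worst-case rate over all arm sets and instances of Section 2.

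**Example.** Let $d_v\ge88d_x$ and let $T$ be large. By Theorem 4, a dictating system with regret $\tilde O(d_v\sqrt T)$ pays $\tilde\Omega(d_v\sqrt T)$ on some instance, even when $d_x=2$. This matches Theorem 3 of Wang et al. (2021) in both $T$ and $d_v$. By Theorem 2, a system allowed to leak $d_xd_v$ nats has regret and compensation $\tilde O(d_x\sqrt T)$ on the same instances.

## 5. Related Work

Paying for exploration goes back to Frazier et al. (2014). Wang & Huang (2018) proved logarithmic upper and lower bounds on compensation for finitely many arms. The closest work is Wang et al. (2021), whose model we use. They allow changing arm sets and sub-Gaussian noise, and they prove gap-dependent lower bounds of order $\log T$. They neither learn from the user's choices nor measure disclosure. In principal-agent bandits, Scheid et al. (2024) and Liu & Ratliff (2025) do use payments to learn an agent's preferences, with shared features and no limit on disclosure.

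Information-theoretic measures of privacy in mechanism design appear in Xiao (2013) and Eilat et al. (2021). Definition 1 follows the simulation approach of knowledge complexity (Goldreich & Petrank, 1999). Charging only for what the task does not itself reveal is also the principle of Stadler et al. (2024).

Several of our tools are borrowed. Ask is a menu implementation of the sampler of Li & El Gamal (2018). Stabilizing an estimate through shared randomness is central to replicable learning (Bun et al., 2023; Esfandiari et al., 2023). The two-sided induction on gaps follows Agarwal et al. (2014). Our lower bound combines the Gaussian prior argument of Rusmevichientong & Tsitsiklis (2010) with the logic of tracing attacks (Dwork et al., 2015; Attias et al., 2024). Those attacks trace data points, whereas ours traces a representation.

## 6. Conclusions and Future Work

We determined, up to logarithms, how much a user must disclose for a system on the unit ball to benefit from her private features. The first $d_x$ nats buy nothing, and closing the information gap takes about $d_xd_v$. Three questions remain open. Does Theorem 2 extend to all convex arm sets and ill-conditioned $P$ when $B>d_x^2$? Does Theorem 4 extend to budgets above $d_v$? Can the trade-off be attained with menus of polynomial size?

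## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., and Schapire, R. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.
- Attias, I., Dziugaite, G. K., Haghifam, M., Livni, R., and Roy, D. M. Information complexity of stochastic convex optimization. *ICML*, 2024.
- Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- Bun, M., et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.
- Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. Robust traceability from trace amounts. *FOCS*, 2015.
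- Eilat, R., Eliaz, K., and Mu, X. Bayesian privacy. *Theoretical Economics*, 2021.
- Esfandiari, H., et al. Replicable bandits. *ICLR*, 2023.
- Frazier, P., Kempe, D., Kleinberg, J., and Kleinberg, R. Incentivizing exploration. *EC*, 2014.
- Goldreich, O. and Petrank, E. Quantifying knowledge complexity. *Computational Complexity*, 1999.
- Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- Li, C. T. and Anantharam, V. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021. arXiv:1812.03616.
- Li, C. T. and El Gamal, A. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- Liu, J. and Ratliff, L. J. Principal-agent bandit games with self-interested and exploratory learning agents. *ICML*, 2025.
- Rusmevichientong, P. and Tsitsiklis, J. N. Linearly parameterized bandits. *Math. Oper. Res.*, 2010.
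- Scheid, A., et al. Incentivized learning in principal-agent bandit games. *ICML*, 2024.
- Stadler, T., et al. The fundamental limits of least-privilege learning. *ICML*, 2024.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Wang, H., Xu, H., Li, C., Liu, Z., and Wang, H. Incentivizing exploration in linear bandits under information gap. arXiv:2104.03860, 2021. Conference version in *RecSys*, 2023.
- Wang, S. and Huang, L. Multi-armed bandits with compensation. *NeurIPS*, 2018.
- Xiao, D. Is privacy compatible with truthfulness? *ITCS*, 2013.

## A. Proof Details

We use the following known facts.

**(F1)** (Li & Anantharam, 2021, Lemma 3.) Let $(z_i,\tau_i)$ be a Poisson process with intensity $\nu\otimes\mathrm{Leb}$ on $\mathbb R^d\times\mathbb R_+$, and let $f,g$ be positive probability densities with respect to $\nu$. Let $Z$ be the point $z_i$ minimizing $\tau_i/f(z_i)$, and let $n$ be its rank when the points are sorted by increasing $\tau_i/g(z_i)$. Then $Z\sim f\nu$ and $\mathbb E[n\mid Z]\le1+f(Z)/g(Z)$.

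**(F2)** (Brascamp & Lieb, 1976.) The law $\mathcal N(u,I)$ conditioned on a convex body has covariance at most $I$.

**(F3)** (Tropp, 2012.) Let $0\preceq X_i\preceq I$ be independent matrices of size at most $d$ with $\sum_i\mathbb EX_i\succeq aI$. Then $\sum_iX_i\succeq(a/2)I$ with probability at least $1-de^{-a/8}$.

**(F4)** (Davidson & Szarek, 2001.) An $m\times k$ standard Gaussian matrix with $m\ge k$ has least singular value at least $\sqrt m-\sqrt k-\sqrt{2x}$ with probability at least $1-e^{-x}$.

**(F5)** We have $\Pr(\chi_j^2>2j+3x)\le e^{-x}$, and $\Pr(\chi^2_j\le aj)\le(ea)^{j/2}$ for $0<a<1$. By Anderson's inequality, the second bound also holds for a noncentral $\chi_j^2$.

### Proof of Lemma 3

The first menu arm has utility at least $2K_t$, while an unpaid arm has utility below $K_t$. Ignoring the truncation of payments at zero, the utility of the $i$-th menu arm is
$$\langle v_0,w_t\rangle+3K_t+\sigma\log\tau_1+\sigma\big(\langle z_i,Mw_t\rangle-\log\tau_i\big).$$
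This expression is below $K_t$ whenever the truncation is active. The user therefore maximizes $\langle z_i,Mw_t\rangle-\log\tau_i$ over all $i$.

Let $f_u(z)=e^{\langle z,u\rangle-\psi(u)}$, where $\psi(u)$ makes $f_u$ a probability density with respect to $\nu$. Put $u=Mw_t$ and $u^\circ=Mw^\circ$. The user minimizes $\tau_i/f_u(z_i)$. By (F1), $Z$ has law $f_u\nu$, which is $\mathcal N(u,I)$ conditioned on $L\mathbb B$. This law is also obtained by drawing $u+\xi$ and resampling if it falls outside $L\mathbb B$. Since $\|u\|+\sqrt D\le L$, part 1 follows.

For part 2, sort the points by increasing $\tau_i/f_{u^\circ}(z_i)$, and let $q_t$ give probability $1/(n(n+1))$ to the arm of rank $n$. By (F1) and Jensen's inequality, the rank $n$ of the user's choice satisfies
$$\mathbb E\log n\le\mathbb E\log\frac{f_u(Z)}{f_{u^\circ}(Z)}+\mathbb E\log\Big(1+\frac{f_{u^\circ}(Z)}{f_u(Z)}\Big)\le\mathrm{KL}(f_u\nu\,\|\,f_{u^\circ}\nu)+\log2 .$$
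The divergence equals $\psi(u^\circ)-\psi(u)-\langle\nabla\psi(u),u^\circ-u\rangle$. It is at most $\|u-u^\circ\|^2/2$, because $\nabla^2\psi\preceq I$ by (F2). Finally, $\log(n(n+1))\le2\log n+\log2$ and $3\log2<3$. ∎

### Proof of Lemma 4

Let $\xi_i$ be the Gaussian vector that Lemma 3 couples with $Z_i$, and put $Z_i'=\sqrt\Lambda P^\top Pg_i+\xi_i$. These are independent, identically distributed centered Gaussian vectors. Since $P$ is well conditioned, their projections on $U$ have covariance at least $(\Lambda/16)I$. Also $\sqrt m\ge2(\sqrt k+\sqrt{2\iota})$.

Given the past, each reward has density below $1/2$ and second moment at most $2$. Combining this with (F4) and (F5), the following hold with probability at least $1-8m\delta$:

* All $2m$ rewards have absolute value in $[\delta,1/\delta]$.
* For all $i$, we have $\|g_i\|^2\le D$, $\|\xi_i\|^2\le D$ and $\|\Pi_Ug_i\|^2\le5k\iota$.
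* For all unit vectors $u\in U$, we have $\sum_i\langle Z'_i,u\rangle^2\ge\Lambda m/64$.

Assume these events, and consider the $i$-th query, in round $t$. The last pull contributed $r\zeta_i\bar g_i$ to $S_t$. All earlier pulls together contributed a vector of norm at most $2m\zeta\zeta_i/\delta$. Hence
$$\|\operatorname{sign}(r)\bar S_t-\bar g_i\|\le4m\zeta/\delta^2 .$$
Moreover $\|w_t-P^\top PS_t\|\le\|V_t\|\|S_t\|\le2m\zeta^2\|S_t\|$. Therefore
$$\|Z_i-Z'_i\|=\|Mw_t-\sqrt\Lambda P^\top Pg_i\|\le6m\zeta\sqrt{\Lambda D}/\delta^2\le\sqrt\Lambda/16 .$$
This gives $\|Mw_t\|^2\le\Lambda(\sqrt{5k\iota}+1/16)^2\le6\Lambda k\iota$. By the triangle inequality in $\mathbb R^m$, it also gives $\sum_i\langle Z_i,u\rangle^2\ge\Lambda m/256$ for unit $u\in U$.

Since $\Lambda\le2d/k$ and $D\le5d\iota$, we have $\|Z_i\|\le\sqrt{10d\iota}+\sqrt d/16+\sqrt{5d\iota}\le\sqrt{32d\iota}$. Thus
$$\frac1m\sum_i\langle\bar Z_i,u\rangle^2\ge\gamma_0\|u\|^2\quad\text{for }u\in U,\qquad\gamma_0=\frac\Lambda{2^{13}d\iota}\le1 . \tag{3}$$

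We now verify (1). Every arm in the support of $\pi$ lies in $\mathbb B$, because $(1-h)^2+h\le1$, and has $\Delta_y\le h\|y\|\le\epsilon$. Every $v\in\mathcal A(y,\epsilon)$ has $\|\Pi_{\bar y^\perp}v\|^2\le2h$. So for all $u\in\mathbb R^d$,
$$\langle v,u\rangle^2\le2\langle\bar y,u\rangle^2+4h\|u\|^2\le\|u\|_H^2 .$$
Also $H\preceq8I\preceq4dI$. For $u\in U$, averaging over the sign gives
$$E:=\mathbb E_\pi\langle v,u\rangle^2\ge\frac12\langle\bar y,u\rangle^2+\frac h{2m}\sum_i\langle\Pi_{\bar y^\perp}\bar Z_i,u\rangle^2 .$$
Since $\langle\bar Z_i,u\rangle^2\le2\langle\Pi_{\bar y^\perp}\bar Z_i,u\rangle^2+2\langle\bar y,u\rangle^2$, inequality (3) yields $h\gamma_0\|u\|^2\le4E$. Hence $\|u\|_H^2\le8E+16E/\gamma_0\le32E/\gamma_0$. ∎

### Proof of Theorems 1 and 2

Call a vector $y$ *$\epsilon$-accurate* if $\Delta_y\le2\Delta_\theta+\epsilon$ and $\Delta_\theta\le2\Delta_y+\epsilon$ on $\mathcal A$.

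**Step 1: halving the error.** We claim that if $y$ is $\epsilon$-accurate and $|\langle v,y'-\theta\rangle|\le\epsilon/32$ on $\mathcal A(y,\epsilon)$, then $y'$ is $\epsilon/2$-accurate.

Let $v_y,v',v^*$ be optimal arms for $y,y',\theta$, and put $E(v)=\langle v-v_y,y'-\theta\rangle$. For any $v\in\mathcal A$, convexity places $v_y+\frac\epsilon{\epsilon+\Delta_y(v)}(v-v_y)$ in $\mathcal A(y,\epsilon)$. Therefore
$$|E(v)|\le\frac{\epsilon+\Delta_y(v)}{16}\le\frac{\epsilon+\Delta_\theta(v)}8 .$$
It follows that
$$\Delta_{y'}(v)=\Delta_\theta(v)-\Delta_\theta(v')+E(v')-E(v)\le\tfrac98\Delta_\theta(v)+\tfrac\epsilon4,$$
$$\Delta_{y'}(v)\ge\Delta_\theta(v)+E(v^*)-E(v)\ge\tfrac78\Delta_\theta(v)-\tfrac\epsilon4 .$$
These two inequalities prove the claim.

**Step 2: the good event.** Since $n_j\ge4^{j-1}$, at most $\iota$ phases begin. If the horizon ends during probing or during a phase, we imagine that stage completed for the following definition. Let $\mathcal E$ be the event that:

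* the conclusion of Lemma 1 holds, and so does that of Lemma 4 if probing is used;
* $\|\xi\|^2\le D$ in every query of Algorithm 1;
* in every phase, the $n_j$ targets $v$ satisfy $\sum_v\langle v,u\rangle^2\ge(n_j\gamma/2)\|u\|_{H_j}^2$ for all $u\in U$.

For the last item, apply (F3) on $U$ with the inner product given by $H_j$, using (1) and $n_j\gamma\ge2^{14}\iota$. A union bound gives $\Pr(\mathcal E^c)=O(d\iota\delta)$.

We show by induction that on $\mathcal E$ the vector $y_j$ is $\epsilon_j$-accurate, and so is $w_t$ in every round from the start of phase $j$ onward. For $j=1$ this follows from $\Delta_\theta\le2$ and $\|w_t-\theta\|\le\beta$.

Assume it for $j$. Every target of the phase has $\Delta_\theta\le3\epsilon_j$ and $\Delta_{w_t}\le7\epsilon_j$, so it is pulled by Lemma 2. Since $w_t-\theta\in U$, every round $t$ after these pulls satisfies
$$\|w_t-\theta\|_{H_j}^2\le\frac{2\beta^2}{n_j\gamma}\le\frac{\epsilon_j^2}{2^{15}\iota(1+d/b)}\le\Big(\frac{\epsilon_j}{64}\Big)^2 . \tag{4}$$
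In the query round, $\|y_{j+1}-w_t\|_{H_j}=\epsilon_j\|\xi\|/(64\sqrt D)\le\epsilon_j/64$. By (1), $|\langle v,u\rangle|\le\|u\|_{H_j}$ for all $v\in\mathcal A(y_j,\epsilon_j)$ and $u\in\mathbb R^d$. Step 1, applied to $y'=y_{j+1}$ and to $y'=w_t$, completes the induction.

Inequality (4) and $D\le5d\iota$ also give
$$\|M_j(w_t-\theta)\|^2\le b . \tag{5}$$

**Step 3: the simulator.** Define $\mathbb Q_\theta$ by running the system, drawing rewards according to $\theta$, and drawing each pull from a distribution $q_t$ as follows.

* In a Push round, $q_t$ gives mass $1-1/(4T)$ to the target and spreads the rest uniformly on $\mathcal G_t$.
* In an Ask round, $q_t$ is given by Lemma 3, with $w^\circ=\theta$ in Algorithm 1 and $w^\circ=0$ in Algorithm 2.

None of this depends on $P$. The real pull is determined by $P$, the past and the offer. The chain rule therefore gives
$$\mathrm{KL}(\mathbb P_{\theta,P}\,\|\,\mathbb Q_\theta)=\mathbb E\sum_t-\log q_t(v_t).$$
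Accepted pushes contribute at most $1/2$ in total. A refused push contributes at most $\log(4T)+d\log(1+4TK_t)$, and it occurs only on $\mathcal E^c$. Each Ask contributes at most $\mathbb E\|M(w_t-w^\circ)\|^2+3$.

**Step 4: the bad event.** The following bounds hold on every history.

* A Push of Algorithm 1 costs at most $3+16\beta$ in regret and payment.
* A query of Algorithm 1 follows $n_j$ pushes, so $\epsilon_j^{-2}\le T$ and $\|M_j(w_t-\theta)\|^2\le2^{14}dDTK_t^2$.
* A query of Algorithm 2 has $\|Mw_t\|^2\le\Lambda\|g_i\|^2$, because $\|w_t\|\le\|S_t\|$.

Let $X$ be the sum, over all rounds, of these bounds and of the bound for a refused push. Since $\mathbb EK_t^4=O(T^2)$, we have $\mathbb EX^2\le\iota^2(dT)^{c_1}$, where $c_1$ does not depend on $c_0$. By Cauchy–Schwarz, $\mathbb E[X\mathbf 1_{\mathcal E^c}]\le1/2$ once $c_0$ is large enough.

**Step 5: totals.** By (5), Lemma 4 and Steps 3 and 4, the leakage is at most
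$$1+\iota(b+3)+m(6\Lambda k\iota+3).$$
The last term is present only with probing, in which case $\Lambda k^2\le2b$. So the leakage is at most $c_2\iota^2b$.

On $\mathcal E$, a Push in phase $j$ costs at most $11\epsilon_j+1/T$. Suppose the phase contains $t_j\le n_j$ pushes. Then $t_j\epsilon_j\le\sqrt{2Nt_j}$, because $n_j\epsilon_j^2\le2N$. The remaining rounds number at most $\iota+2m$. Each costs at most $3+3K_{T+1}$, whose mean is $O(\sqrt T)$. Hence
$$R(T)+C(T)=O\big(\sqrt{\iota NT}+(k+\iota)\sqrt T\big).$$
With Kiefer–Wolfowitz designs, $N=\tilde O(kd(1+d/b))$, which is $\tilde O(\Gamma(b))$ if $b<k^2$. With probing, which we use for Theorem 2 when $b\ge k^2$, we have $N=\tilde O(\Gamma(b))$. The term $k\sqrt T$ is absorbed because $\Gamma\ge k^2/2$.

**Step 6: meeting the budget.** If $B\ge c_2\iota^2k$, take $b=\min\{B/(c_2\iota^2),kd\}$.

Otherwise take $b=k$ with Kiefer–Wolfowitz designs, and replace line 3 of Algorithm 1 by the system's own estimate $y_{j+1}=(I+V_t)^{-1}S_t$. Lemma 1 with $P=I$ gives this estimate a confidence radius of at most $\beta\sqrt{d/k}$. The last item of $\mathcal E$ holds on all of $\mathbb R^d$ with the same probability bound. Add these two events to $\mathcal E$. The computation in (4) then gives $\|y_{j+1}-\theta\|_{H_j}\le\epsilon_j/64$, so the induction and the cost bound are unchanged. There are no queries, so the leakage is at most $1\le B$.

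In both cases $1\le B_*/b\le c_2\iota^2$. Replacing $b$ by $B_*$ changes $\Gamma(b)$ and $1+d/b$ by a factor of at most $(c_2\iota^2)^2$. This proves both theorems. ∎

### Proof of Lemma 5

Put $n=d-1\ge d/2$ and $\ell=k-1\ge k/2$, and identify $\theta^\perp$ with $\mathbb R^n$. Write an $n\times\ell$ standard Gaussian matrix as $G=O(G^\top G)^{1/2}$. The columns of $O$ are an orthonormal basis of a uniformly random $W'$, and $O$ is independent of $G^\top G$.

Let $0\preceq A\preceq aI$. Since $\mathbb E[G^\top G]=nI$, we have $\mathbb E[\operatorname{tr}(G^\top AG)\mid O]=n\operatorname{tr}(O^\top AO)$. Jensen's inequality gives
$$\mathbb E\exp\frac{n\operatorname{tr}(O^\top AO)}{4a}\le\mathbb E\exp\frac{\operatorname{tr}(G^\top AG)}{4a}=\det\Big(I-\frac A{2a}\Big)^{-\ell/2}\le\exp\frac{\ell\operatorname{tr}A}{2a}.$$
By Markov's inequality, with probability at least $1-e^{-5B}$,
$$\operatorname{tr}(O^\top AO)\le(2\ell\operatorname{tr}A+20aB)/n . \tag{6}$$
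Taking $A=\tilde v_\perp\tilde v_\perp^\top$ and using $\ell\le B$ gives (a).

For (b), compress $V$ to $\theta^\perp$. The result has trace at most $T$, so fewer than $\ell/4$ of its eigenvalues exceed $a=4T/\ell$. Set these eigenvalues to zero to obtain $A$. When (6) holds, fewer than $\ell/4$ eigenvalues of $O^\top AO$ exceed
$$\frac4\ell\cdot\frac{2\ell T+80TB/\ell}n\le\mu .$$
Take the subspace of $W'$ spanned by the other eigenvectors, and intersect it with the orthogonal complement of the eigenvectors removed from $V$. The resulting subspace $F$ has $\dim F>\ell/2$, hence $\dim F\ge k/2$. On it, $\|u\|_V^2=u^\top Au\le\mu\|u\|^2$. The total failure probability is at most $2e^{-5B}\le e^{-4B}$.

If $B=kd$, then $\kappa=1$ and $\mu\ge2T/\ell$. So (a) is trivial, and (b) follows from $\operatorname{tr}V\le T$. ∎

### Proof of Lemma 6

Given $P$, the offers and pulls depend on $\theta$ only through past rewards. So, conditionally on $(P,Y)$, the vector $\theta$ is Gaussian on $U$ with covariance $\Sigma=(ks^{-2}I+V_U)^{-1}$, where $V_U$ is the compression of $V$ to $U$. Note that $ks^{-2}\le\kappa\mu\le\mu$.

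Let $\Pi$ be the projection onto the orthogonal complement of $\Pi_U\tilde v$ within $U$. Let $\mathcal H$ be the event that $\Pi\Sigma\Pi$ has at least $j=\lceil k/2\rceil$ eigenvalues of size at least $3/(8\mu)$. Both $\Pi$ and $\mathcal H$ are determined by $(P,Y)$. Conditioning on $(P,Y)$ and applying (F5) with $a=1/300$ gives
$$\Pr\Big(\mathcal H,\ \|\Pi\theta\|^2\le\frac k{1600\mu}\Big)\le\Big(\frac e{300}\Big)^{j/2}\le0.1 . \tag{7}$$

It remains to show that the event in the lemma implies the event in (7). Let $W=U\cap\theta^\perp$, and let $\phi$ be the angle between $\theta$ and $\Pi_U\tilde v=\alpha\bar\theta+\Pi_W\tilde v_\perp$. By (a), $\alpha\ge0.9$ and $\|\tilde v_\perp\|^2\le1-\alpha^2$,
$$\sin^2\phi\le\kappa\|\tilde v_\perp\|^2/0.81\le1/4 .$$
Consequently $\|\Pi\theta\|^2=\|\theta\|^2\sin^2\phi\le\kappa\rho^2/2025=k/(2025\mu)$.

Next take $F$ from (b). For $x\in U$,
$$x^\top\Sigma x=\max_{u\in U}\big(2\langle x,u\rangle-u^\top\Sigma^{-1}u\big)\ge\max_{u\in F}\big(2\langle x,u\rangle-2\mu\|u\|^2\big)=\frac{\|\Pi_Fx\|^2}{2\mu}.$$
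So $\Pi\Sigma\Pi\succeq\Pi\,\Pi_F\,\Pi/(2\mu)$. Every $u\in F$ is orthogonal to $\theta$, and hence $\|\Pi u\|^2\ge(1-\sin^2\phi)\|u\|^2\ge\frac34\|u\|^2$. Thus $\Pi\,\Pi_F\,\Pi$ has $\dim F\ge j$ eigenvalues of size at least $3/4$, and $\mathcal H$ holds. ∎

### Proof of Theorem 3

Let $\hat R$ be the realized regret. The rounds $t>T/2$ alone give
$$\hat R\ge\tfrac T2\|\theta\|(1-\alpha). \tag{8}$$
By (F5) and Markov's inequality, the prior at scale $s$ satisfies
$$\Pr(s/20\le\|\theta\|\le4s)\ge0.9 . \tag{9}$$

*Part 1.* Take $s=\rho$. By (2), we have $4\rho\le1$, and for small $c$ we have $R^*\le10^{-6}\rho T$. With probability at least $0.8$, the event in (9) holds and $\hat R\le10R^*$. In that case (8) gives $1-\alpha\le400R^*/(\rho T)\le0.1$, and
$$\|\theta\|^2\|\tilde v_\perp\|^2\le2\|\theta\|^2(1-\alpha)\le160\rho R^*/T\le(\rho/50)^2 .$$
By Lemma 6, with probability at least $0.7$ this happens and $U$ is flagged.

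*Part 2.* If $B\ge kd$, use the test with parameter $kd$. Nothing is flagged by Lemma 5, so the hypothesis of part 1 must fail. If $B<k$, we may raise $B$ to $k$. So let $B\in[k,kd]$.

Under the prior at any scale, let $p$ be the probability that $\|\theta\|\le1$ and $U$ is flagged. Compare the true law of $(\theta,P,Y)$ with the law in which $Y$ is drawn from $\mathbb Q_\theta$ whenever $\|\theta\|\le1$. The divergence between them is at most $B$. Under the second law, $Y$ and $U$ are independent given such a $\theta$, so by Lemma 5 the event has probability at most $e^{-4B}$. Data processing gives $B\ge4Bp-\log2$. Since $B\ge2$,
$$p\le0.34 . \tag{10}$$
This contradicts the conclusion of part 1, so its hypothesis fails. ∎

### Proof of Theorem 4

Replace $B$ by $B_*$, so that $\kappa\le1/2$. We use the leakage assumption only through (10). For a dictating system and $B=k$, the total variation bound of Section 2 and Lemma 5 give $p\le1/4+e^{-8}$, so (10) holds as well. In either case, the previous proof shows $R^*>10^{-6}\rho T$.

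Let $\beta_0=O(\sqrt{k\log T})$ be the radius in Lemma 1 for failure probability $0.1$. Take $s=c_3R^*\sqrt{\log T}/T$. By (2), $\rho=\Omega(k/\sqrt T)$. For a large enough $c_3$ we therefore have
$$s\ge\rho,\qquad s\ge\frac{4000R^*}T,\qquad \frac s{40}\ge\frac{30R^*}T+\beta_0\sqrt{\frac3T}.$$
The hypothesis on $R^*$ ensures $4s\le1$.

Let $\hat C$ be the realized compensation. By (9), (10), Markov's inequality, Lemma 1 and Lemma 6, the following hold together with probability at least $1-0.34-5\cdot0.1>0$ under the prior at scale $s$:

* $s/20\le\|\theta\|\le4s$, and $U$ is not flagged;
* $\hat R\le10R^*$ and $\hat C\le10C^*$;
* $\|w_t-\theta\|_{V_t}\le\beta_0$ for all $t$;
* the event in Lemma 6 does not occur.

Fix such an outcome. By (8), $\alpha\ge0.9$, and so $\|\theta\|\|\tilde v_\perp\|>\rho/50$.

We first bound the length of the user's estimate. For $t>T/2$ we have $t-1\ge T/3$, and Cauchy–Schwarz gives
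$$\frac{\|\theta\|_{V_t}}{\sqrt{t-1}}\ge\frac1{t-1}\sum_{i<t}\langle v_i,\theta\rangle\ge\|\theta\|-\frac{30R^*}T .$$
Hence
$$\|w_t\|\ge\frac{\|w_t\|_{V_t}}{\sqrt{t-1}}\ge\|\theta\|-\frac{30R^*}T-\beta_0\sqrt{\frac3T}\ge\frac{\|\theta\|}2 .$$

The user could have pulled $\bar w_t\in U$, so she must be paid for leaving her subspace:
$$p_t(v_t)\ge\|w_t\|-\langle v_t,w_t\rangle\ge\|w_t\|\,(1-\|\Pi_Uv_t\|)\ge\tfrac14\|\theta\|\,\|\Pi_{U^\perp}v_t\|^2 .$$
By (a) and $\kappa\le1/2$, we have $\|\Pi_{U^\perp}\tilde v\|^2\ge\|\tilde v_\perp\|^2/2$. Summing over $t>T/2$ and using convexity of the squared norm,
$$10C^*\ge\hat C\ge\frac T{16}\|\theta\|\,\|\tilde v_\perp\|^2\ge\frac{T\rho^2}{16\cdot2500\cdot4s}.$$
Substituting (2) and the value of $s$ gives $R^*C^*\ge c\,\Gamma(B)T/\sqrt{\log T}$. ∎
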